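# What particle approximations of the score estimate when the particle filter collapses

Claude

*Autonomous unpublished manuscript*

## Summary

Particle approximations of the score are commonly used inside gradient ascent. We ask what this procedure estimates when the state dimension $d$ is too large for the number of particles $N$. For a Gaussian autoregression observed in noise, with $d$ independent coordinates, the answer depends on the proposal. The standard $\mathcal O(N)$ and $\mathcal O(N^2)$ score estimates have the same mean, and we study the flow it generates when $d\geq C\log N$. Here $C$ depends on a tolerance and on bounds for the parameters and data, but not on $N$ or the record length. With the bootstrap proposal, and any data of uniformly bounded mean square, the flow lowers the state noise to the prescribed tolerance. With the optimal proposal, and correctly specified autocorrelated data, it removes the observation noise instead and approaches a pure autoregression. This second result holds with high probability, for records that are long but at most exponential in $d$. Both failures occur even when the flow starts at the true parameter.

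*Some key words:* Curse of dimensionality; Gradient ascent; Optimal proposal; Particle method; Score; State space model.

## 1. Introduction

The likelihood of a state space model is often maximized by gradient ascent, with a particle approximation in place of the score. Poyiadjis et al. (2011) gave the two standard approximations, which cost $\mathcal O(N)$ and $\mathcal O(N^2)$ operations per observation. We study them in the model

$$X_0=0,\qquad X_k=\phi X_{k-1}+\sigma_VV_k,\qquad Y_k=X_k+\sigma_WW_k\qquad(k=1,\ldots,n),\tag{1}$$

where the $V_k$ and $W_k$ are independent $\mathcal N(0,I_d)$ vectors and $\theta=(\phi,\sigma_V,\sigma_W)\in\Theta=(-1,1)\times(0,\infty)^2$. This consists of $d$ copies of their linear Gaussian example, started at the origin rather than in stationarity. The coordinates could be filtered separately, but filtering them jointly is the customary test of how a particle method responds to dimension.

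If $S_n(\theta)$ is a particle estimate of $\nabla\log p_\theta(y_{1:n})$, computed afresh at each iteration, the batch algorithm is

$$\theta_{j+1}=\theta_j+\gamma_{j+1}(nd)^{-1}S_n(\theta_j),\qquad \sum_j\gamma_j=\infty,\quad\sum_j\gamma_j^2<\infty.\tag{2}$$

Existing theory describes such methods when $N$ is large and the model is fixed. Under strong mixing, Del Moral et al. (2015) control the error of the $\mathcal O(N^2)$ method uniformly in time. Tadić & Doucet (2021) show that the associated recursive estimates approach a neighbourhood of the stationary points of the likelihood, which shrinks as $N\to\infty$. The constants in bounds of this kind typically grow exponentially with $d$.

At the other extreme, a single importance sampling step is dominated by one particle when $N$ grows slowly with $d$ (Bengtsson et al., 2008; Bickel et al., 2008), even under the optimal proposal (Snyder et al., 2015). Chatterjee & Diaconis (2018) identify the sample size that such a step needs. Blocking avoids the collapse in suitable models (Rebeschini & van Handel, 2015; Finke & Singh, 2017; Ning & Ionides, 2023). None of these results says where (2) goes once the filter has collapsed.

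A collapsed filter might still lead (2) somewhere sensible. Daudel & Roueff (2024) reach a positive conclusion of this kind for importance weighted variational gradients, which involve no resampling. We show that the opposite happens here. The bootstrap proposal attributes the data to observation noise, and the optimal proposal attributes them to state noise. Each moves the parameter towards the boundary on which its own filter is exact. Turner & Sahani (2011) discuss a related bias in variational learning.

The main tool, given in §2, is a first-order formula for the effect of repeated resampling. Its error is uniform in $n$, and it covers every $N$ from two up to $e^{d/C}$. Section 3 derives the consequences for parameter estimation and gives a weaker result, for fixed $N$ and $n$, that includes stochastic volatility models. Proofs are in the Appendix.

## 2. Particle approximations of the score in high dimension

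### 2·1. *The two estimates and their common mean*

At time $k$, the filter draws $N$ parents independently from the previous generation, with probabilities $\omega_{k-1}^{(i)}$. It moves each by a kernel $M_k$ and assigns weights $\omega_k^{(i)}\propto G_k(X_k^{(i)})$. We consider the two choices singled out by Poyiadjis et al. (2011).

- The bootstrap proposal has $M_k=p_\theta(x_k\mid x_{k-1})$ and $G_k=p_\theta(y_k\mid x_k)$.
- The optimal proposal has $M_k=p_\theta(x_k\mid x_{k-1},y_k)$, with $G_k=p_\theta(y_{k+1}\mid x_k)$ for $k<n$ and $G_n=1$.

The $\mathcal O(N)$ estimate averages over the ancestral lines:
$$S_n=\sum_i\omega_n^{(i)}\nabla\log p_\theta(X_{1:n}^{(i)},y_{1:n}).$$

For both proposals, the $\mathcal O(N^2)$ algorithm generates particle positions with the same law. Given all the positions, the parent indices are independent, and particle $i$ at time $k$ has parent $j$ with probability proportional to $\omega^{(j)}_{k-1}M_k(X^{(j)}_{k-1},X_k^{(i)})$. These are the coefficients of the $\mathcal O(N^2)$ recursion. That estimate is therefore the conditional expectation of $S_n$ given the positions, a known fact; see Olsson & Westerborn (2017). The two estimates thus share the normalized mean
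$$h(\theta)=(nd)^{-1}E\{S_n(\theta)\},$$
where the data are held fixed. Equivalently, $nd\,h(\theta)$ is the mean complete-data score along one ancestral line drawn with the final weights.

Both filters reduce to one form. Write $x_k=x_k^\circ+\tau\xi_k$, with $x_k^\circ$ deterministic. Along each ancestral line,

$$\xi_0=0,\qquad \xi_k=a\xi_{k-1}+\zeta_k,\qquad \omega_k\propto\exp(-\lambda|u_k-\xi_k|^2/2),\tag{3}$$

where every new particle receives an independent $\zeta_k\sim\mathcal N(0,I_d)$. For the bootstrap proposal,
$$x_k^\circ=0,\quad a=\phi,\quad\tau=\sigma_V,\quad u_k=y_k/\sigma_V,\quad\lambda=\sigma_V^2/\sigma_W^2.$$
For the optimal proposal, put $v=\sigma_V^2+\sigma_W^2$, $K=\sigma_V^2/v$ and $L=1-K$. Then
$$a=L\phi,\qquad\tau^2=KLv,\qquad x_0^\circ=0,\qquad x_k^\circ=ax^\circ_{k-1}+Ky_k,$$
and for $k<n$ and $\phi\neq0$ the weights have the form (3), with $u_k=(y_{k+1}/\phi-x_k^\circ)/\tau$ and $\lambda=\phi^2KL$.

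### 2·2. *The effect of repeated resampling*

Let $c_N$ be the expected maximum of $N$ independent standard normal variables. For $N\geq2$ it lies between two positive constant multiples of $(\log N)^{1/2}$. Define
$$\kappa=\frac{c_N}{d^{1/2}},\qquad\epsilon=\Big(\frac{\log N}d\Big)^{1/2},\qquad p_k=\sum_{j=0}^{k-1}a^{2j},\qquad s_k^2=\frac{|u_k|^2}d+a^2p_{k-1}+\frac12 .$$

Let $O_k$ be the set of particles at time $k$ that have offspring, with one extra resampling step performed at the end. The selected ancestral line passes through every $O_k$. The parts of the score that concern us are sums of statistics

$$\psi_k=\langle w+b\xi_{k-1},\zeta_k\rangle+c(|\zeta_k|^2-d)/2,\tag{4}$$

where $w\in\mathbb R^d$ and $b,c\in\mathbb R$ are deterministic. These have mean zero in the absence of selection.

**Theorem 1.** *Let $B\geq2$, $d\geq4$ and $2\leq N\leq e^d$. In (3) and (4), assume that*
$$|a|\leq1-1/B,\quad\lambda\geq1/B,\quad\max_k|u_k|^2\leq Bd,\quad|w|^2\leq Bd,\quad|b|,|c|\leq B.$$
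*There is a constant $C$, depending only on $B$, such that for every $k$ and every random index $J\in O_k$,*

$$\left|\frac{E(\psi_k^{(J)})}d-\kappa\,\frac{\langle w,u_k\rangle/d-ab\,p_{k-1}-c/2}{s_k}\right|\leq C\kappa\epsilon^{1/3}.\tag{5}$$

*The index $J$ may depend on the entire future of the algorithm.*

The leading term is what one would obtain by keeping only the best of $N$ siblings at each step. It is a covariance with fitness multiplied by a selection intensity, as in population genetics (Price, 1970) and in the theory of evolution strategies (Beyer, 2001).

The theorem does not require a single survivor. Any particle with weight above $1/N$ is likely to have offspring, and when $\log N$ is comparable with $d$ there can be exponentially many such particles. Later observations choose among them. The main work is to show that the differences between surviving lines do not accumulate over time.

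### 2·3. *The mean score under the two proposals*

For the bootstrap proposal, the complete-data scores for $\sigma_V$ and $\phi$ are $\sum_k(|\zeta_k|^2-d)/\sigma_V$ and $\sum_k\langle\xi_{k-1},\zeta_k\rangle$. Under the assumptions of Theorem 1,

$$\sigma_Vh_{\sigma_V}=-\frac\kappa n\sum_{k=1}^n\frac1{s_k}+\mathcal O(\kappa\epsilon^{1/3}),\qquad h_\phi=-\frac{\kappa\phi}n\sum_{k=1}^n\frac{p_{k-1}}{s_k}+\mathcal O(\kappa\epsilon^{1/3}).\tag{6}$$

The leading terms depend on the data only through the norms $|y_k|$. However strongly the observations are autocorrelated, these terms push $\sigma_V$ and $\phi$ towards zero.

For the optimal proposal, let $e_k=y_k-\phi x_{k-1}$. The joint density is the product over $k$ of $\mathcal N(e_k;0,vI_d)\,\mathcal N(x_k;\phi x_{k-1}+Ke_k,\tau^2I_d)$. In the coordinates $(\phi,v,K)$,

$$\begin{aligned}
\partial_\phi\log p&=\sum_k\{\langle e_k,x_{k-1}\rangle/v+L\langle x_{k-1},\zeta_k\rangle/\tau\},\\
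2v\,\partial_v\log p&=\sum_k(|e_k|^2/v-d+|\zeta_k|^2-d),\\
\tau^2\partial_K\log p&=\sum_k\{\tau\langle e_k,\zeta_k\rangle+(1-2K)v(|\zeta_k|^2-d)/2\}.
\end{aligned}\tag{7}$$

The last line is a sum of statistics (4), so its normalized mean is only of order $\kappa$. At order one, the mean score says nothing about how $v$ should be divided between the two noises. That division is decided by the term in (5).

## 3. Application to parameter estimation

### 3·1. *The bootstrap proposal*

We describe (2) through its mean flow

$$\dot\theta(t)=h\{\theta(t)\}.\tag{8}$$

The function $h$ is a finite sum of Gaussian integrals, whose integrands have $\theta$-derivatives of polynomial growth, so it is continuously differentiable. Both score estimates have locally bounded variance. Two standard facts therefore apply to either estimate (Benveniste et al., 1990). Any limit of (2) in $\Theta$ is almost surely a zero of $h$. Also, as $\sum_j\gamma_j^2\to0$, the iterates, placed at times $\gamma_1+\cdots+\gamma_j$, converge in probability to the solution of (8), uniformly on compact intervals on which it exists.

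**Theorem 2.** *Use the bootstrap proposal, and fix $\delta\in(0,1)$ and $B<\infty$. There is a constant $C=C(\delta,B)$ such that the following hold whenever $N\geq2$, $n\geq2$, $d\geq C\log N$ and $\max_k|y_k|^2\leq Bd$.*

(i) *The function $h$ has no zero with $|\phi|\leq1-\delta$ and $\sigma_V\geq\delta$.*

(ii) *Start (8) with $|\phi|\leq1-\delta$ and $\sigma_V,\sigma_W\in[\delta,1/\delta]$. Then $\sigma_V(t)$ decreases strictly until it equals $\delta$, which happens by time $C(d/\log N)^{1/2}$. It cannot exceed $\delta$ again unless $|\phi(t)|$ has first exceeded $1-\delta$.*

The data in Theorem 2 need not come from the model. If they do, the bound on $|y_k|$ holds for a suitable $B$ with probability at least $1-ne^{-d}$.

### 3·2. *The optimal proposal*

Suppose now that the data are generated by (1) at $\theta^*$. The stationary variance and lag-one covariance of each coordinate are
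$$r_0=\frac{\sigma_V^{*2}}{1-\phi^{*2}}+\sigma_W^{*2},\qquad r_1=\frac{\phi^*\sigma_V^{*2}}{1-\phi^{*2}}.$$
Put $\rho=r_1/r_0$. The best first-order autoregression without observation noise has parameter
$$\theta^\dagger=\big(\rho,\ \{r_0(1-\rho^2)\}^{1/2},\ 0\big).$$

**Theorem 3.** *Use the optimal proposal. Fix $\theta^*\in\Theta$ with $\phi^*\neq0$, a compact set $\mathcal K\subset\Theta$ and $\delta>0$. There is a constant $C=C(\theta^*,\mathcal K,\delta)$ such that, if*
$$N\geq2,\qquad n\geq C,\qquad d\geq C\log(nN),$$
*then the following holds with probability at least $1-e^{-d/C}$ over the data. Every solution of (8) started in $\mathcal K$ exists up to a time $t_0\leq C(d/\log N)^{1/2}$, and satisfies*
$$|\theta(t)-\theta^\dagger|\leq\delta$$
*from $t_0$ onwards, for as long as it is defined. In particular, every zero of $h$ in $\mathcal K$ is within $\delta$ of $\theta^\dagger$.*

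Theorems 2 and 3 can be applied to the same data and the same starting point. Take $\theta^*=(0.8,0.5,1.0)$, the value used by Poyiadjis et al. (2011), and start at $\theta^*$. In high enough dimension the bootstrap proposal drives $\sigma_V$ close to zero, whereas the optimal proposal leads close to $\theta^\dagger\approx(0.33,1.23,0)$. The $\mathcal O(N^2)$ estimate changes neither outcome. Nor does spending the same effort on the $\mathcal O(N)$ estimate with $N^2$ particles, which merely doubles $\log N$.

### 3·3. *Other models and limitations*

The behaviour of the bootstrap proposal does not depend on linearity. Consider $d$ independent copies of a scalar model
$$X_k=m(X_{k-1})+\sigma_VV_k,$$
with $X_0$ fixed, $V_k\sim\mathcal N(0,1)$ and observation density $g(y\mid x)$, where $m$ and $g$ do not involve $\sigma_V$. Let the $d$ observed series be independent copies of an arbitrary $Y_{1:n}$. In the next statement, $X_{1:n}$ is drawn from the model independently of $Y_{1:n}$.

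**Proposition 1.** *Suppose that $\log g(Y_k\mid\cdot)$ is almost surely strictly concave and that $\log g(Y_k\mid X_k)$ is square integrable, for each $k$. Let $v_k=E[\operatorname{var}\{\log g(Y_k\mid X_k)\mid X_{k-1},Y_k\}]$. For the bootstrap proposal, with $N\geq2$ and $n$ fixed and $d\to\infty$,*
$$d^{-1/2}E(S_{n,\sigma_V}\mid y_{1:n})\to\frac{c_N}{\sigma_V}\sum_{k=1}^n\frac{E\{(V_k^2-1)\log g(Y_k\mid X_k)\}}{v_k^{1/2}}<0$$
*in probability.*

This covers the stochastic volatility model, with $m(x)=\phi x$ and $Y_k=\beta e^{X_k/2}W_k$, for continuously distributed data with finite fourth moments.

The constants in Theorems 1–3 are not explicit, so the results do not identify the dimension at which the effect becomes visible. They also do not locate a limit inside the $\delta$-neighbourhood of the boundary. The recursive and Newton–Raphson versions of (2) are not treated.

## Appendix

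We begin with four auxiliary results. Write $\ell=\log N$ and $\eta=(d\ell)^{1/2}\epsilon^{1/3}$. Then $\ell\leq\eta$, and $\eta$ is comparable with $d\kappa\epsilon^{1/3}$. Until the end of the proof of Theorem 1, constants depend only on $B$.

For a quantity $T^{(i)}$ evaluated along the line of particle $i$, let $\|T\|_{q}^*$ be the $L^q$ norm of $\max_i|T^{(i)}|$. Let $\operatorname{osc}_kT$ be the range of $T^{(i)}$ over $i\in O_k$. We use the standard fact that bounds $\|T^{(i)}\|_q\leq Mq^\alpha$ for all $q\geq2$, with $\alpha\leq 1$, imply $\|T\|_8^*\leq CM\ell^\alpha$. Let $\mathcal G_k$ contain everything up to and including the choice of parents at time $k$.

**Lemma A1.** *Whatever the weights, each of $\|\psi_k\|_4^*$, $\|\langle w,\xi_k\rangle\|^*_4$ and $\||\xi_k|^2-dp_k\|_4^*$ is at most $C(d\ell)^{1/2}$.*

*Proof.* Since $|\xi_k|\leq\sum_j|a|^{k-j}\max_i|\zeta_j^{(i)}|$ and $\ell\leq d$, we have $\||\xi_k|\|^*_8\leq Cd^{1/2}$. Given $\mathcal G_k$, the first term of (4) is Gaussian with standard deviation $|w+b\xi_{k-1}|$. Also $\||\zeta_k|^2-d\|_q\leq C\{(dq)^{1/2}+q\}$. This proves the first bound. The other two follow from it and the identities

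$$\langle w,\xi_k\rangle=\sum_{j\leq k}a^{k-j}\langle w,\zeta_j\rangle,\qquad|\xi_k|^2-dp_k=\sum_{j\leq k}a^{2(k-j)}(2a\langle\xi_{j-1},\zeta_j\rangle+|\zeta_j|^2-d).\tag{A1}$$

□

Up to a constant, the log weight at time $k$ is $\lambda(P_k+F_k)$, where
$$P_k=-|u_k-a\xi_{k-1}|^2/2,\qquad F_k=\langle u_k-a\xi_{k-1},\zeta_k\rangle-(|\zeta_k|^2-d)/2 .$$
Thus $P_k$ is inherited from the parent and $F_k$ is a statistic of the form (4). Let $\Delta_k$ be the maximum of $P_k+F_k$ over all particles, minus its minimum over $O_k$. Particle $i$ has offspring with probability at most $N\omega_k^{(i)}$. Hence $\operatorname{pr}(\Delta_k>t)\leq N^2e^{-\lambda t}$, and

$$\|\Delta_k\|_2\leq C\ell.\tag{A2}$$

Fix a two-dimensional subspace $\mathcal E$ containing $w$ and $u_k$. Associate with $\psi_k$ the vector
$$\vec\psi=\big(w,\ b(dp_{k-1})^{1/2},\ c(d/2)^{1/2}\big)\in\mathcal E\times\mathbb R^2,$$
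and define $\vec F$ from $F_k$ in the same way. Then $|\vec F|=d^{1/2}s_k$, and $\langle\vec\psi,\vec F\rangle/d$ is the numerator in (5).

**Lemma A2.** *On an enlarged probability space there are independent standard Gaussian vectors $\chi^{(i)}\in\mathcal E\times\mathbb R^2$, independent of $\mathcal G_k$, such that*
$$\|\psi_k-\langle\vec\psi,\chi\rangle\|_2^*+\|F_k-\langle\vec F,\chi\rangle\|_2^*\leq C\ell .$$

*Proof.* Condition on $\mathcal G_k$ and consider one particle. Let $(\chi_1,\chi_2)$ be the projection of $\zeta_k$ on $\mathcal E$. Let $\chi_3$ be its coordinate along the projection of $\xi_{k-1}$ on $\mathcal E^\perp$, using any unit vector of $\mathcal E^\perp$ if that projection vanishes.

For the remaining $d'=d-3$ coordinates we use a martingale embedding, as in Eldan et al. (2020). Realize them as the endpoint $Z_1$ of a $d'$-dimensional Brownian motion. By Itô's formula, for a scalar Brownian motion $\beta$,
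$$|Z_1|^2-d'=2\int_0^1|Z_t|\,d\beta_t=(2d')^{1/2}\chi_4+2\int_0^1\{|Z_t|-(d't)^{1/2}\}\,d\beta_t,$$
where $\chi_4=\int_0^1(2t)^{1/2}d\beta_t$ is standard normal. By Gaussian concentration, the last integrand has $L^q$ norm at most $Cq^{1/2}$. The Burkholder–Davis–Gundy inequality, whose constant is of order $q^{1/2}$, then bounds the $L^q$ norm of the integral by $Cq$. Therefore
$$\||\zeta_k|^2-d-(2d)^{1/2}\chi_4\|_2^*\leq C\ell .$$

By Lemma A1, both the projection of $\xi_{k-1}$ on $\mathcal E$ and the difference $|\xi_{k-1}|-(dp_{k-1})^{1/2}$ have $\|\cdot\|_4^*$ norm at most $C\ell^{1/2}$. Hence
$$\|\langle\xi_{k-1},\zeta_k\rangle-(dp_{k-1})^{1/2}\chi_3\|_2^*\leq C\ell .$$
The linear terms in $w$ and $u_k$ are represented exactly. The conditional law of the $\chi^{(i)}$ is standard Gaussian whatever $\mathcal G_k$, which gives the independence. □

The next lemma is a form of anti-concentration for Gaussian maxima; compare Chernozhukov et al. (2015).

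**Lemma A3.** *Let $Z_1,\ldots,Z_N$ be independent standard normal variables and $z_1,\ldots,z_N$ constants. For $t\geq0$, let $\mathcal B(t)$ be the set of $i$ for which $z_i+Z_i$ is within $t$ of the maximum. Then $E|\mathcal B(t)|\leq e^{tc_N}$.*

*Proof.* Let $I$ be the maximizing index. Shifting $Z_i$ by $t$ gives
$$\operatorname{pr}\{i\in\mathcal B(t)\}=E\{1(I=i)\,e^{tZ_i-t^2/2}\}.$$
The sum over $i$ is at most $e^{-t^2/2}E\exp(t\max_iZ_i)$. This is at most $e^{tc_N}$ by Gaussian concentration, because the maximum is 1-Lipschitz. □

**Lemma A4.** *Let $\beta=\langle\vec\psi,\vec F\rangle/|\vec F|^2$. For every random $J\in O_k$,*
$$E\operatorname{osc}_k(\psi_k-\beta F_k)\leq C\eta,\qquad|E(\psi_k-\beta F_k)^{(J)}|\leq C\eta.$$

*Proof.* Put $Z_i=\langle\vec F,\chi^{(i)}\rangle/|\vec F|$. Since $\vec\psi-\beta\vec F$ is orthogonal to $\vec F$, we can write $\langle\vec\psi-\beta\vec F,\chi^{(i)}\rangle=\sigma Z_i'$. Here $\sigma\leq Cd^{1/2}$, and the $Z_i'$ are independent standard normal variables, independent of the $Z_i$ and of $\mathcal G_k$.

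Define $\mathcal B(t)$ and $I$ using $z_i=P_k^{(i)}/|\vec F|$. By (A2) and Lemma A2, $O_k\subset\mathcal B(\Delta')$ for a random variable with $\|\Delta'\|_2\leq C\epsilon\ell^{1/2}$. Take $t=\epsilon^{2/3}\ell^{1/2}$, so that $\operatorname{pr}(\Delta'>t)\leq C\epsilon^{2/3}$.

The set $\mathcal B(t)$ is independent of the $Z_i'$. Given this set, the expected range of the $Z_i'$ over it is at most $2\{2\log|\mathcal B(t)|\}^{1/2}$. Lemma A3 and the inequalities of Jensen and Cauchy–Schwarz now give
$$E\max_{i\in O_k}|Z_i'-Z_I'|\leq2(2tc_N)^{1/2}+C\ell^{1/2}\operatorname{pr}(\Delta'>t)^{1/2}\leq C\ell^{1/2}\epsilon^{1/3}.$$
Both claims follow from this bound, Lemma A2 and $E(Z_I')=0$. □

*Proof of Theorem* 1. For $j\leq k$, define
$$F_{jk}=\langle a^{k-j}u_k-a^{2(k-j)+1}\xi_{j-1},\zeta_j\rangle-a^{2(k-j)}(|\zeta_j|^2-d)/2,$$
so that $F_{kk}=F_k$. By (A1), along every line,

$$P_k=\text{constant}+\sum_{j<k}F_{jk}.\tag{A3}$$

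Each $F_{jk}$ is $|a|^{k-j}$ times a statistic (4) at time $j$ with coefficients bounded as in the theorem. By Lemma A4,

$$D_{jk}=\operatorname{osc}_j(F_{jk}-\Gamma_{jk}F_j/s_j^2)\quad\text{satisfies}\quad E(D_{jk})\leq C|a|^{k-j}\eta,\tag{A4}$$

where
$$\Gamma_{jk}=a^{k-j}\langle u_j,u_k\rangle/d+a^{2(k-j)}(a^2p_{j-1}+1/2),\qquad\Gamma_{jj}=s_j^2 .$$

Fix a time $q$ and two particles in $O_q$. Their ancestors at each time $k\leq q$ belong to $O_k$, so their values of $P_k+F_k$ differ by at most $\Delta_k$. Let $s_j^2t_j$ be the difference between their values of $F_j$. By (A3),

$$\Big|\sum_{j\leq k}\Gamma_{jk}t_j\Big|\leq R_k:=\Delta_k+\sum_{j\leq k}D_{jk}\qquad(k\leq q).\tag{A5}$$

The variable $R_k$ does not depend on the chosen pair, and $E(R_k)\leq C\eta$.

We invert this triangular system by a positivity argument, of the kind used for recursive estimation by Ljung (1977). Let $\nu=1-1/B$. The symmetric matrix with entries $\nu^{-(k-j)}\Gamma_{jk}$ for $j\leq k$ is the sum of
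$$(a/\nu)^{|k-j|}\langle u_j,u_k\rangle/d\qquad\text{and}\qquad(a^2/\nu)^{|k-j|}\{a^2p_{\min(j,k)-1}+1/2\}.$$
Each is an entrywise product of two positive semidefinite matrices, because $|a|\leq\nu$ and $p_j$ is nonnegative and nondecreasing. Their sum is therefore positive semidefinite.

Put $\tilde t_k=\nu^{q-k}t_k$. The sum of the quadratic form over $j\leq k$ is half the full form plus half its diagonal, and $s_k^2\geq1/2$. With (A5), this gives
$$\frac14|\tilde t|^2\leq\sum_{j\leq k\leq q}\nu^{-(k-j)}\Gamma_{jk}\tilde t_j\tilde t_k=\sum_{k\leq q}\nu^{q-k}\tilde t_k\sum_{j\leq k}\Gamma_{jk}t_j\leq|\tilde t|\sum_{k\leq q}\nu^{q-k}R_k .$$
Hence $|t_q|\leq4\sum_{k\leq q}\nu^{q-k}R_k$ for every pair, and $E(\operatorname{osc}_qF_q)\leq C\eta$ uniformly in $q$.

Since $|\Gamma_{jk}|\leq C|a|^{k-j}$, (A4) now gives $E(\operatorname{osc}_jF_{jk})\leq C|a|^{k-j}\eta$. Every particle at time $k$ has its time-$j$ ancestor in $O_j$ for $j<k$. By (A3), the range of $P_k$ over all $N$ particles thus has expectation at most $C\eta$.

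For $J\in O_k$,
$$0\leq\max_iF_k^{(i)}-F_k^{(J)}\leq\Delta_k+\max_iP_k^{(i)}-\min_iP_k^{(i)} .$$
Lemma A2 gives $E(\max_iF_k^{(i)})=c_N|\vec F|+\mathcal O(\ell)$, so $E(F_k^{(J)})=c_N|\vec F|+\mathcal O(\eta)$. Finally, Lemma A4 yields
$$E(\psi_k^{(J)})=c_N\langle\vec\psi,\vec F\rangle/|\vec F|+\mathcal O(\eta),$$
which is (5). □

*Proof of Theorem* 2. Along the selected line,

$$\sigma_W^3h_{\sigma_W}=(nd)^{-1}\sum_kE|y_k-\sigma_V\xi_k|^2-\sigma_W^2.\tag{A6}$$

Consider a zero of $h$ with $|\phi|\leq1-\delta$ and $\sigma_V\geq\delta$. By (A6) and Lemma A1, $\sigma_W^2\leq C'\sigma_V^2$, where $C'$ depends only on $\delta$ and $B$. Thus $\lambda\geq1/C'$ and $|u_k|^2\leq Bd/\delta^2$, so Theorem 1 applies. For small $\epsilon$, (6) gives $h_{\sigma_V}<0$, a contradiction. This proves (i).

For $|\phi|\leq1-\delta$ and $\sigma_V\leq1/\delta$, Lemma A1 shows that the right side of (A6) is
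$$n^{-1}\sum_k(|y_k|^2/d+\sigma_V^2p_k)-\sigma_W^2+\mathcal O(\kappa).$$
For small $\epsilon$, this is negative at some fixed level $\sigma_W=\bar\sigma>1/\delta$. It is positive at $\sigma_W=\delta/2$ provided that $\sigma_V\geq\delta$.

On the set where $|\phi|\leq1-\delta$, $\delta\leq\sigma_V\leq1/\delta$ and $\sigma_W\leq\bar\sigma$, (6) gives $h_{\sigma_V}\leq-\kappa/C''$. It also gives $\phi h_\phi<0$ when $|\phi|=1-\delta$, because $n\geq2$ and $p_{k-1}\geq1$ for $k\geq2$. The flow can therefore leave the box defined by these constraints and $\sigma_W\geq\delta/2$ only through $\sigma_V=\delta$. It does so by time $C''/(\delta\kappa)$.

Afterwards, while $|\phi|\leq1-\delta$, the bound $\sigma_W\leq\bar\sigma$ persists and $h_{\sigma_V}<0$ at $\sigma_V=\delta$. This proves (ii). □

*Proof of Theorem* 3. Changing the sign of every other state and observation reduces the proof to the case $\phi^*>0$. We write $o(1)$ for a term that can be made uniformly small on the stated set by taking $C$ large. In particular, $\epsilon$, $\kappa$ and $1/n$ are $o(1)$.

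*Step* 1: *approximation of the flow.* Put $r_j=r_1\phi^{*(j-1)}$ for $j\geq1$. By Bernstein's inequality and a union bound, with probability at least $1-e^{-d/C}$,
$$\langle y_j,y_k\rangle/d=r_{|j-k|}-\sigma_V^{*2}\phi^{*(j+k)}/(1-\phi^{*2})+o(1)\qquad(j,k\leq n).$$
We work on this event.

Let $(\mathsf y_k)$ be the scalar stationary version of the observations. Define the stationary scalar processes
$$\mathsf e_k=\mathsf y_k-\phi\mathsf x_{k-1},\qquad\mu_k=\phi\mathsf x_{k-1}+K\mathsf e_k,\qquad\mathsf x_k=\mu_k+\tau\mathsf z_k,$$
where the $\mathsf z_k$ are independent standard normal variables. Set
$$\Phi_1=E(\mathsf e_k\mathsf x_{k-1}),\qquad\Phi_2=E(\mathsf e_k^2)-v,\qquad\Phi_3=E\{\mathsf e_k(\mathsf y_{k+1}/\phi-\mu_k)\}-(1/2-K)v .$$

As functions of $(\sigma_V,\sigma_W)$, the coordinates $v$ and $K$ have orthogonal gradients, with squared lengths $4v$ and $4KL/v$. Thus (8) becomes $\dot\phi=h_\phi$, $\dot v=4vh_v$ and $\dot K=4\tau^2h_K/v^2$.

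Substitute $x_k=x_k^\circ+\tau\xi_k$ in (7) and apply Lemma A1. Initial transients decay geometrically and contribute $\mathcal O(1/n)$. We obtain

$$\dot\phi=\Phi_1/v+o(1),\qquad\dot v=2\Phi_2/v+o(1),\qquad\dot K=\mathcal O(\kappa).\tag{A7}$$

These estimates are uniform when $|\phi|$ is bounded away from one, $v$ lies in a compact subset of $(0,\infty)$, and $K$ is bounded away from zero. They remain uniform as $K\to1$, because $L/\tau$ stays bounded.

If $\phi$ and $L$ are also bounded away from zero, Theorem 1 applies to the terms with $k<n$ in the last line of (7), with
$$w=\tau(y_k-\phi x^\circ_{k-1}),\qquad b=-\phi\tau^2,\qquad c=(1-2K)v.$$
The term $k=n$ has mean zero. The numerator in (5) is
$$\langle y_k-\phi x^\circ_{k-1},\,y_{k+1}/\phi-x_k^\circ\rangle/d+a\phi\tau^2p_{k-1}-(1/2-K)v,$$
whose stationary value is $\Phi_3$. Hence

$$\dot K=\kappa\{\Lambda+o(1)\},\qquad\Lambda=\frac{4\Phi_3}{v^2s},\qquad s^2=\frac{E(\mathsf y_{k+1}/\phi-\mu_k)^2}{\tau^2}+\frac12.\tag{A8}$$

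*Step* 2: *an invariant rectangle.* The moments $m_1=E(\mathsf x_k\mathsf y_{k+1})$ and $m_0=E(\mathsf x_k^2)$ satisfy
$$m_1=\frac{Kr_1}{1-a\phi^*},\qquad m_0=\frac{2aKm_1+K^2r_0+KLv}{1-a^2}.$$
Since $\Phi_1=m_1-\phi m_0$, it follows that

$$(1-a^2)(1-a\phi^*)\Phi_1/K=r_1\{1-(1-K^2)\phi^2\}-\phi(1-a\phi^*)(Kr_0+Lv).\tag{A9}$$

Similarly,

$$\Phi_2=\alpha(\phi,K)-\frac{1-L\phi^2}{1-a^2}\,v,\tag{A10}$$

where $\alpha$ is the value of $E(\mathsf e_k^2)$ when the noise $\mathsf z$ is omitted. We have $\sigma_W^{*2}\leq\alpha\leq4r_0$, and the fraction in (A10) lies in $[K,1]$.

Choose $K_->0$ strictly below the values of $K$ on $\mathcal K$. By (A10), there is an interval $[v_-,v_+]$, containing the values of $v$ on $\mathcal K$, at whose endpoints $\Phi_2$ points strictly inwards for all $K\in[K_-,1]$ and $|\phi|<1$.

The right side of (A9) is at least $r_1K^2$ for $-1\leq\phi\leq0$, and at most $K^2(r_1-r_0)<0$ at $\phi=1$. We can therefore choose $0<\phi_-<\phi_+<1$, with $|\phi|<\phi_+$ on $\mathcal K$, such that $\Phi_1>0$ on $[-\phi_+,\phi_-]$ and $\Phi_1<0$ at $\phi_+$. These signs hold for all $v\in[v_-,v_+]$ and $K\in[K_-,1]$.

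By (A7), the pair $(\phi,v)$ enters $\mathcal R=[\phi_-,\phi_+]\times[v_-,v_+]$ in bounded time, during which $K$ changes by $\mathcal O(\kappa)$. It then stays in $\mathcal R$ for as long as $K\geq K_-$.

*Step* 3: *the flow with $K$ held fixed.* Consider the planar system $\dot\phi=\Phi_1/v$, $\dot v=2\Phi_2/v$ on $\mathcal R$. At an equilibrium, the representation $\mathsf x_k=\phi\mathsf x_{k-1}+K\mathsf e_k+\tau\mathsf z_k$ gives

$$m_0=\frac{Kv}{1-\phi^2},\qquad m_1=\phi m_0,\qquad r_0=v+\phi^2m_0.\tag{A11}$$

Thus $Kr_0=m_0(1-a\phi)$ and $Kr_1=\phi m_0(1-a\phi^*)$. Dividing gives
$$L(\phi^*-\rho)\phi^2-\phi+\rho=0 .$$
This convex quadratic is positive at zero and negative at one, so it has exactly one root in $(0,1)$. By (A10), the root determines $v$. There is therefore at most one equilibrium in $\mathcal R$.

Multiply the vector field by the positive function $v(1-a^2)/(K\phi)$. By (A9) and (A10), the divergence of the resulting field is
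$$-\frac{r_1\{1-2L\phi^*\phi+(1-K^2)\phi^2\}}{\phi^2(1-L\phi^*\phi)^2}-\frac{2(1-L\phi^2)}{K\phi}.$$
This is negative, because $1-K^2\geq(L\phi^*)^2$. Dulac's criterion excludes periodic orbits and homoclinic loops. By the Poincaré–Bendixson theorem, every orbit in $\mathcal R$ converges to the unique equilibrium.

At that equilibrium, $E(\mathsf e_k\mathsf y_{k+1})=r_1-\phi\phi^*m_1$. Using (A11),

$$\Phi_3=\frac{r_1}\phi-\phi^*m_1-\frac v2=\frac{v\,(1-2\phi\phi^*+\phi^2)}{2(1-\phi^2)}\geq\frac{v(1-\phi^{*2})}2>0.\tag{A12}$$

*Step* 4: *the drift of $K$.* Fix a small $L_0>0$, with $K<1-2L_0$ on $\mathcal K$, and let $\mathcal C=\mathcal R\times[K_-,1-L_0/2]$. By Step 3, every invariant probability measure of the fixed-$K$ flow on $\mathcal C$ is carried by the equilibria. By (A12) and compactness, $\Lambda\geq2\Lambda_0>0$ on that set.

It follows that, for some $T$, the average of $\Lambda$ over every fixed-$K$ orbit segment of length $T$ is at least $\Lambda_0$. Otherwise a weak limit of occupation measures would be an invariant measure under which $\Lambda$ has mean at most $\Lambda_0$.

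Divide time into intervals of length $T$, starting from the entry into $\mathcal R$. On any interval that begins with $K\leq1-L_0$, (A7) and Gronwall's inequality keep the true flow within $o(1)$ of a fixed-$K$ orbit. By (A8), $K$ then gains at least $\kappa\Lambda_0T/2$ over the interval. On every interval, $K$ varies by at most $\mathcal O(\kappa)$. Consequently $K$ never falls to $K_-$, reaches $1-L_0$ within time $\mathcal O(1/\kappa)$, and remains above $1-2L_0$ thereafter.

From then on, (A7), (A9) and (A10) give
$$\dot\phi=\frac{r_1-\phi r_0}v+\mathcal O(L_0)+o(1),\qquad\dot v=\frac{2(r_0-2\phi r_1+\phi^2r_0-v)}v+\mathcal O(L_0)+o(1),$$
where the constants in $\mathcal O(L_0)$ do not depend on $L_0$. After a further bounded time, $\phi$ and then $v$ enter and remain within $\mathcal O(L_0)+o(1)$ of $\rho$ and $r_0(1-\rho^2)$, respectively. The solution exists for this further time, since $\dot K=\mathcal O(\kappa)$.

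Finally, $\sigma_V^2=Kv$ and $\sigma_W^2=Lv$. Choosing first $L_0$ small and then $C$ large completes the proof. □

*Proof of Proposition* 1. Attach an independent $d$-dimensional noise vector to each node of an $N$-ary tree of depth $n$, and generate states along its branches. At each node define two variables. The first, $U$, is $d^{-1/2}$ times the log weight, centred given the parent state and the data. The second is $T=d^{-1/2}(|V|^2-d)$.

The collection of all pairs $(U,T)$ is a normalized sum of $d$ independent and identically distributed vectors with finite variance. Each pair has mean zero given the data and the noise at all other nodes. Pairs at distinct nodes are therefore uncorrelated, and by the central limit theorem they converge jointly to independent Gaussian pairs. At depth $k$, the variance of $U$ is $v_k>0$ and its covariance with $T$ is $E\{(V_k^2-1)\log g(Y_k\mid X_k)\}$.

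The log weights of siblings differ by $d^{1/2}$ times their difference in $U$. With probability tending to one, all offspring at each step thus descend from the sibling with the largest $U$, and the filter follows the greedy path in the tree. So $d^{-1/2}\sigma_VS_{n,\sigma_V}$ converges in distribution to the sum of $T$ along the greedy path of the Gaussian tree. Gaussian regression shows that this sum has the stated mean.

The normalized score has bounded fourth moments, since it is dominated by $\sum_k\max_i d^{-1/2}\big||V_k^{(i)}|^2-d\big|$. Two independent runs on the same data converge to independent limits, by the same covariance calculation. The first two moments of the conditional mean therefore converge to the stated constant and its square, which gives convergence in probability.

If $f$ is strictly concave, then $f(z)+f(-z)$ is strictly decreasing in $|z|$, so $E\{(V_k^2-1)f(V_k)\}<0$. Applying this conditionally on $X_{k-1}$ and $Y_k$ gives the sign. □
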